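\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\an}{\mathrm{an}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\MI}{\mathrm{MI}}

\newtheorem{define}{Definition}
\newtheorem{assume}[define]{Assumption}
\newtheorem{theorem}[define]{Theorem}
\newtheorem{prop}[define]{Proposition}
\newtheorem{lemma}{Lemma}[section]

\title{Consistency of Cyclic Causal Discovery Under Unmeasured Confounders:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning a causal graph by penalized likelihood is justified when the
best-scoring graph is equivalent to the true one. Sethuraman and Fekri state
such a theorem for nonlinear models with feedback, hidden confounders and
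interventions, leaving the sparsity regularizer unspecified. We give a short,
self-contained proof of their conclusion, under their assumptions and for all
directed mixed graphs, when the regularizer counts real and virtual
adjacencies. The proof combines a mutual information bound with a shortest-walk
argument, and gives an explicit range for the penalty weight. Some restriction
on the regularizer is unavoidable: for the ordinary edge count, a three-node
example shows that the statement is false for every penalty weight. For
arbitrary regularizers, we prove one half of the equivalence and determine when
the other half holds.
\end{abstract}

\section{Introduction}

Data rarely determine a causal graph uniquely, so a discovery method is asked to
find its Markov equivalence class. Constraint-based methods do this by testing
conditional independences. Score-based methods maximize a penalized likelihood,
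and need a theorem that places the maximizer in the right class. For acyclic
graphs with interventions, Brouillard et al.~\cite{dcdi} proved one by writing
the score as a divergence plus a penalty. We start from the same identity.

Feedback and confounding complicate the penalty, because two nodes can be
inseparable without being adjacent. Such a pair is called a \emph{virtual}
adjacency~\cite{rich96}. Park and Raskutti~\cite{park} studied the number of real
and virtual adjacencies in cyclic graphs, and showed that under $d$-separation
minimizing it need not identify the equivalence class. For linear Gaussian models
with cycles and confounders, Khorasani et al.~\cite{khorasani} penalize edges and
latent variables, and obtain consistency under a minimality assumption which they
show can fail. On the positive side, Bernstein et al.~\cite{bernstein} proved that
a sparsest maximal ancestral graph for a faithful distribution is equivalent to
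the true one. Their proof uses discriminating paths. Related machinery underlies
the characterizations of equivalence by Mooij and Claassen~\cite{fci} and by Meek
and Sadeghi~\cite{meek}.

Sethuraman and Fekri~\cite[Theorem 2]{sf} treat nonlinearity, cycles, confounders
and interventions together, and later extensions follow a similar
plan~\cite{reclaim,scout}. Their proof passes through acyclification, the Markov
theorem for simple structural causal models~\cite{bongers}, the head--tail
factorization~\cite{rich09}, and a divergence projection. It also has a gap. Its
case (C2) applies faithfulness to the candidate graph, although faithfulness is
assumed only for the true graph. A candidate with too few separations can fit the
data exactly, and then only the regularizer can exclude it. The theorem therefore
depends on the regularizer, and we show that it cannot be proved for all of them.

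\paragraph{Contributions.}
\begin{itemize}[leftmargin=15pt]
\item We prove the conclusion of \cite[Theorem 2]{sf} for the regularizer that
counts real and virtual adjacencies, with no added assumption on the data, the
graphs or the interventions. Three short lemmas suffice. The only outside tools
are change of variables and the basic properties of relative entropy.
\item For any regularizer, the same lemmas show that a maximizer asserts no false
separation. It is equivalent to the true graph exactly when the data are faithful
to it as well, which is the hypothesis used in case (C2).
\item We disprove the statement for the number of edges and for the number of
directed edges.
\end{itemize}

\paragraph{Organization.} Section~\ref{sec:setup} describes the model.
Section~\ref{sec:score} states the theorem, Section~\ref{sec:example} gives the
counterexample, and Section~\ref{sec:discussion} discusses their scope. Complete
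proofs are in the appendices.

\section{Problem Setup}\label{sec:setup}

\subsection{Structural Equations with Feedback and Confounding}

A \emph{directed mixed graph} (DMG) has directed and bidirected edges and no
self-loops. It may contain directed cycles. A \emph{model} on a DMG $\G$ with
\emph{system nodes} $1,\dots,d$ is a set of equations
\begin{equation}\label{eq:sem}
X_i=f_i(X_{\pa(i)})+h_i(Z_i),\qquad Z\sim\mathcal N(0,\Sigma).
\end{equation}
Here $f=(f_1,\dots,f_d)$ and each $h_i-\mathrm{id}$ are contractions,
$\Sigma\succ0$, and $\Sigma_{ij}=0$ for $i\ne j$ unless $i\leftrightarrow j$.
This is the mechanism of~\cite{sf}, where $f=-\mathbf g_x$ and
$h=\mathrm{id}+\mathbf g_z$. For each $\G$ we fix any family $\mathcal P(\G)$ of
models on $\G$, such as the neural networks used there.

\subsection{Interventions}

Let $\I=\{I_k\}_{k=1}^K$ be a family of target sets, where an empty set stands for
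observation. Experiment $k$ discards the equations of the nodes in $I_k$ and draws
$X_{I_k}$ from a known density, independently of $Z$. Freezing coordinates of a
contraction leaves a contraction, so the remaining equations have a unique
solution. The stability assumption of~\cite{sf} is thus automatic. We write
$q^{(k)}$ for the density of $X$ under a model, and $p^{(k)}$ for its true density.

As in~\cite{jci,sf}, we pool the experiments. The \emph{augmented graph} $\G^\I$
has a \emph{context node} $c_k$ for each nonempty $I_k$, with edges $c_k\to i$ for
$i\in I_k$. Experiment $k$ is selected with a fixed probability $\pi_k>0$. The
variable $C_k$ at $c_k$ equals $X_{I_k}$ if experiment $k$ is selected, and
$\emptyset$ otherwise. The law of $V=(X,C)$ is denoted by $Q$ under a model and by
$P$ under the truth.

Every node counts as its own ancestor and descendant. Call an edge $u\to v$ an
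\emph{exit from $u$} if $v$ is not an ancestor of $u$. A \emph{collider} on a walk
is an interior occurrence of a node at which both neighboring edges have
arrowheads.

\begin{define}[$\sigma$-separation]
Let $a,b$ be distinct nodes outside a set $S$. A walk between them is \emph{open
given $S$} if it uses no exit from a node of $S$ and all its colliders lie in $S$.
If there is no such walk, $S$ \emph{separates} $a$ and $b$, written
$a\perp b\mid S$. A pair is \emph{separable} if some set separates it.
\end{define}

This is the standard walk form of $\sigma$-separation
\cite[Definitions 4.2 and 4.3]{fm}. Separation of sets of nodes is defined pair by
pair. We write $\G_1\equiv_\I\G_2$, and call the graphs \emph{$\I$-Markov
equivalent}, if $\G_1^\I$ and $\G_2^\I$ have the same separations. This is the
notion used in the proof in~\cite{sf} and characterized in its Appendix A.4; see
also our Appendix~\ref{app:class}.

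\section{Consistency of the Score Function}\label{sec:score}

Given a regularizer $|\G|\in[0,\infty)$ and a weight $\lambda>0$, the score is
\[
\mathcal S_\I(\G)=\sup_{\mathcal P(\G)}\ \sum_{k=1}^K
\E_{p^{(k)}}\log q^{(k)}(X)-\lambda|\G|.
\]
Let $\G_*$ be the true graph. We say that $P$ is \emph{faithful} to $\G$ if,
whenever $V_a$ and $V_b$ are independent given $V_S$ under $P$, we have
$a\perp b\mid S$ in $\G^\I$. The corresponding property for sets of nodes follows,
since independence of sets implies independence of their members. We make the
assumptions of~\cite{sf}.

\begin{assume}[Sufficient capacity]\label{as:capacity}
Some model in $\mathcal P(\G_*)$ has $q^{(k)}=p^{(k)}$ for all $k$.
\end{assume}

\begin{assume}[$\I$-$\sigma$-faithfulness]\label{as:faith}
$P$ is faithful to $\G_*$.
\end{assume}

\begin{assume}[Finite entropy]\label{as:entropy}
Each $\E_{p^{(k)}}\log p^{(k)}(X)$ is finite.
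\end{assume}

Let $\nu(\G)$ be the number of inseparable pairs in $\G^\I$, that is, of real and
virtual adjacencies. It measures sparsity: adding an edge never lowers it, and on
directed acyclic graphs it is the number of edges plus the constant $\sum_k|I_k|$.
Let $\delta\in(0,\infty]$ be the least positive value among the finitely many
conditional mutual informations $\MI(V_a;V_b\mid V_S)$ under $P$, with
$\delta=\infty$ if there is none.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:capacity}--\ref{as:entropy} hold, and let $\lambda>0$
satisfy $\lambda|\G_*|<\delta$. Let $\hat\G$ be any maximizer of $\mathcal S_\I$
over all DMGs on $\{1,\dots,d\}$.
\begin{enumerate}[label=(\alph*)]
\item For any regularizer, every separation of $\hat\G^\I$ holds in $\G_*^\I$.
\item For the regularizer $|\G|=\nu(\G)$, we have $\hat\G\equiv_\I\G_*$.
\item For any regularizer, $\hat\G\equiv_\I\G_*$ if and only if $P$ is faithful to
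$\hat\G$.
\end{enumerate}
\end{theorem}

Part (b) is the theorem of~\cite{sf} with the regularizer specified. Part (c) is
that theorem for an arbitrary regularizer, with faithfulness granted for the
candidate as in case (C2).

\begin{proof}[Proof (Sketch)]
A graph that separates $a$ from $b$ by $S$ loses at least $\MI(V_a;V_b\mid V_S)$
in likelihood, provided $b$ is a system node and $S\cup\{a\}$ contains the
contexts. A maximizer loses less than $\delta$, so its separations of this kind are
true. Hence each pair it separates has a separator common to both graphs. A
shortest-walk argument shows that one common separator per pair forces all the
others, which gives (a). For (b), the penalty forces both graphs to separate the
same pairs, and the argument applies in reverse. Appendix~\ref{app:theory} gives
the full proof.
\end{proof}

\section{A Counterexample for Edge Counts}\label{sec:example}

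The experiments of~\cite{sf} include linear networks, and the implementation
penalizes directed edges. Linear models already show that such a penalty does not
suffice.

\begin{prop}\label{prop:counter}
Suppose each $\mathcal P(\G)$ contains the linear models on $\G$, and let $|\G|$
count either all edges or only directed edges. There is an instance with $d=3$ and
$\I=\{\emptyset,\{1\}\}$, satisfying
Assumptions~\ref{as:capacity}--\ref{as:entropy}, in which for every $\lambda>0$ no
maximizer of $\mathcal S_\I$ is $\I$-Markov equivalent to $\G_*$.
\end{prop}

Let $Z_1,Z_2,Z_3$ and the intervened value of $X_1$ be independent standard
normals. Put $Z_2'=\frac45Z_2-\frac25Z_3$ and $Z_3'=\frac12Z_2+Z_3$, so that
$Z_1,Z_2',Z_3'$ are independent too. The true graph $\G_*$ has the four edges
$1\to3$, $3\to1$, $1\to2$, $3\to2$, and the true model is
\begin{equation}\label{eq:true}
X_1=\tfrac12X_3+Z_1,\qquad X_2=\tfrac25(X_1+X_3)+Z_2',\qquad
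X_3=\tfrac14X_1+Z_3'.
\end{equation}
Compare this with a model on the three-edge cycle $1\to2\to3\to1$:
\begin{equation}\label{eq:cycle}
X_1=\tfrac12X_3+Z_1,\qquad X_2=\tfrac12X_1+Z_2,\qquad X_3=\tfrac12X_2+Z_3.
\end{equation}
The last two equations of \eqref{eq:true} are an invertible linear combination of
the last two of \eqref{eq:cycle}, as in a covered edge reversal~\cite{chickering}.
The two models therefore agree in both experiments. So does
\begin{equation}\label{eq:conf}
X_1=\tfrac87\big(Z_1+\tfrac12Z_3'\big),\qquad X_2=\tfrac12X_1+Z_2,\qquad
X_3=\tfrac14X_1+Z_3',
\end{equation}
whose first equation is the observational solution for $X_1$. Its graph has two
directed and three bidirected edges. Appendix~\ref{app:counter} checks that $P$ is
faithful to $\G_*$, and that every graph equivalent to $\G_*$ has at least four
edges, of which at least three are directed.

\section{Discussion}\label{sec:discussion}

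The likelihood rules out false separations, whatever the regularizer. Missing
separations must be ruled out by the penalty. Counting inseparable pairs does
this, while counting edges can fail because a cycle makes many pairs inseparable
with few edges.

Like the theorem of~\cite{sf}, our results concern exact maximizers of the
population score. We do not provide a differentiable relaxation of $\nu$. We also
leave open whether an edge count suffices when every single-node intervention is
available, as in most of the experiments of~\cite{sf}.

\appendix
\bigskip
\noindent{\Large\bfseries Appendices}
\medskip

\noindent Appendix~\ref{app:theory} proves Theorem~\ref{thm:main}, and
Appendix~\ref{app:counter} proves Proposition~\ref{prop:counter}. Citations here
give credit for ideas; no cited theorem is used in a proof.

\section{Theory}\label{app:theory}

\subsection{Preliminaries}

The first lemma adapts Darwiche's pruning test~\cite{darwiche} to
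$\sigma$-separation. Its proof is a standard rerouting argument; compare
\cite[Proposition 1]{fci}.

\begin{lemma}[Pruning]\label{lem:prune}
Let $a,b\notin S$ be distinct nodes of a DMG $H$, and put
$W=\an(\{a,b\}\cup S)$. Form $H_S$ by restricting $H$ to $W$ and deleting all exits
from nodes of $S$. Then $a\perp b\mid S$ if and only if $a$ and $b$ lie in
different connected components of $H_S$, ignoring edge directions.
\end{lemma}

\begin{proof}
Each node on a walk is an ancestor of a collider or of an endpoint, so an open walk
lies in $H_S$. Conversely, take a walk from $a$ to $b$ in $H_S$ with the fewest
colliders outside $S$, and suppose $v$ is such a collider. A shortest directed path
from $v$ to $\{a,b\}\cup S$ lies in $H_S$. If it ends in $S$, insert at $v$ a trip
down this path and back. If it ends at $a$ or $b$, use it in place of the part of
the walk between $v$ and that endpoint. Either change lowers the count. Hence there
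is no such $v$, and the walk is open.
\end{proof}

The second lemma says that one separator per pair is enough. It is related to
pairwise Markov properties~\cite{ls}, and its two-sided form is implicit in the
correctness of the FCI algorithm~\cite{fci}. We prove it directly. Step 1 extends
known facts about separators in acyclic graphs~\cite{acid}, and the concatenation
ending Step 2 is the usual proof of singleton transitivity~\cite{sadeghi}.

\begin{lemma}[Common separators]\label{lem:common}
Let $H$ and $H'$ be DMGs on the same nodes. Suppose each pair separable in $H$ has
a set that separates it in both graphs. Then every separation of $H$ holds in $H'$.
\end{lemma}

\begin{proof}
\emph{Step 1: any two separators of $a,b$ in $H$ are linked by a chain of
separators, each differing from the next in one node.} It suffices to link a
separator $S$ to $A=\an(\{a,b\})\setminus\{a,b\}$. Adding a node of $A$ to $S$
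leaves $W$ unchanged and can only delete edges from $H_S$. If $S\not\subseteq A$,
choose $v\in S\setminus A$ with the fewest descendants. No exit from $v$ ends in
$W$, since it would lead to a node of $S\setminus A$ with fewer descendants. So
removing $v$ from $S$ restores no edge, and can only shrink $W$. Both moves replace
$H_S$ by a subgraph, so by Lemma~\ref{lem:prune} they preserve separation.
Repeating them leads to $A$.

\emph{Step 2.} Suppose $a\perp b\mid S$ in $H$, while $H'$ has a walk $w$ from $a$
to $b$ that is open given $S$. Choose $a,b,S,w$ with $w$ as short as possible.
Follow a chain from $S$ to a common separator of $a,b$. The walk $w$ is open at the
start of the chain and not at the end. So there are consecutive sets $T$ and
$T\cup\{v\}$, both separating $a,b$ in $H$, such that $w$ is open given exactly one
of them. In particular, $w$ visits $v$.

The parts of $w$ from $a$ to the first visit to $v$, and from the last visit to
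$b$, are open given $T$ and shorter than $w$. By minimality, $H$ also has walks
from $a$ to $v$ and from $v$ to $b$ that are open given $T$. Truncate them so that
each visits $v$ once, and join them. The resulting walk is open given $T\cup\{v\}$
if $v$ is a collider on it, and open given $T$ otherwise. This is a contradiction.
\end{proof}

\subsection{A Markov Property for the Joint Model}

At most one context is active at a time, so the contexts are in general dependent.
We therefore work with statements $a\perp b\mid S$ in which $b$ is a system node
and every context lies in $S\cup\{a\}$. Call these \emph{testable}. With $D$
denoting relative entropy, put
\[
\eta(\G)=\inf_{\mathcal P(\G)}\ \sum_{k=1}^K D\big(p^{(k)}\,\|\,q^{(k)}\big).
\]
Splitting a Jacobian along cycles, as we do next, goes back to
Spirtes~\cite{spirtes}. The information inequality is standard; see~\cite{hu} for a
related use in scoring.

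\begin{lemma}[Cost of a separation]\label{lem:cost}
If $a\perp b\mid S$ is a testable separation of $\G^\I$, then
$\eta(\G)\ge\MI(V_a;V_b\mid V_S)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:prune} to $H=\G^\I$. Let $R$ be the component of $b$ in $H_S$
and let $L=W\setminus R$, so that $a\in L$. Every edge between $L$ and $R$ is an
exit from a node of $S$. Hence no bidirected edge or directed cycle meets both
sets, $\pa(L)\subseteq L\cup S$, and $\pa(R)\subseteq R\cup S$.

Fix a model on $\G$ and condition on $C$. This fixes the intervened coordinates.
Let $U$ be the set of the other system nodes in $W$. Since $\pa(W)\subseteq W$,
change of variables in \eqref{eq:sem} gives $X_U$ the density
\[
\phi_U=r_U\big(x_U-f_U(x)\big)\,
\big|\det(\mathbf I-\partial f_U/\partial x_U)\big|,
\]
where $r_U$ is the density of $(h_i(Z_i))_{i\in U}$. We have
$\phi_U=\phi_{U\cap L}\,\phi_{U\cap R}$. Indeed, $r_U$ splits because uncorrelated
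Gaussian blocks are independent. The determinant splits because a permutation
contributing to it moves nodes only along directed cycles, and so preserves
$U\cap L$ and $U\cap R$.

Now condition on all of $V_{L\cup S}$, which includes $C$. The factor
$\phi_{U\cap L}$ becomes constant, so the non-intervened coordinates in
$R\setminus S$ have density proportional to $\phi_{U\cap R}$. Every context with a
child in $R$ lies in $(S\cup\{a\})\cap(R\cup S)=S$. Thus $V_S$ determines which
nodes of $R$ are intervened on, their values, and this density. It follows that the
conditional laws satisfy $Q_{b\mid a,S}=Q_{b\mid S}$. By convexity and the chain
rule,
\begin{align*}
\sum_k D\big(p^{(k)}\,\|\,q^{(k)}\big)\ \ge\ D(P\,\|\,Q)
&\ \ge\ \E_P\,D\big(P_{b\mid a,S}\,\|\,Q_{b\mid S}\big)\\
&\ =\ \MI(V_a;V_b\mid V_S)+\E_P\,D\big(P_{b\mid S}\,\|\,Q_{b\mid S}\big).
\end{align*}
Drop the last term and take the infimum over models.
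\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
We first note a consequence of Lemma~\ref{lem:common}:
\begin{equation}\label{eq:testable}
\text{if the testable separations of $\G_1^\I$ hold in $\G_2^\I$, then all its
separations do.}
\end{equation}
Indeed, two contexts are separated by $\emptyset$ in both graphs, since any walk
between them has a collider. For any other pair separable in $\G_1^\I$, add to a
separator all contexts outside the pair. This opens no walk, as a context is never
a collider. The separation is now testable, so the separator is common to both
graphs.

By Assumption~\ref{as:entropy}, $\mathcal S_\I(\G)$ equals a finite constant minus
$\eta(\G)+\lambda|\G|$. By Assumption~\ref{as:capacity}, $\eta(\G_*)=0$. Hence
\begin{equation}\label{eq:compare}
\eta(\hat\G)+\lambda|\hat\G|\ \le\ \lambda|\G_*|\ <\ \delta.
\end{equation}

(a) By Lemma~\ref{lem:cost} and \eqref{eq:compare}, each testable separation of
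$\hat\G^\I$ has mutual information below $\delta$, and so equal to zero. By
Assumption~\ref{as:faith} it holds in $\G_*^\I$. Now apply \eqref{eq:testable}.

(b) By (a), every pair separable in $\hat\G^\I$ is separable in $\G_*^\I$, with a
common separator. By \eqref{eq:compare}, $\nu(\hat\G)\le\nu(\G_*)$, so $\G_*^\I$ has
no further separable pairs. Lemma~\ref{lem:common}, with $H=\G_*^\I$ and
$H'=\hat\G^\I$, gives the inclusion opposite to (a).

(c) By Lemma~\ref{lem:cost}, each testable separation of $\G_*^\I$ has zero mutual
information. If $P$ is faithful to $\hat\G$, it therefore holds in $\hat\G^\I$, and
\eqref{eq:testable} together with (a) gives equivalence. Conversely, equivalence
transfers Assumption~\ref{as:faith} to $\hat\G$.
\end{proof}

\subsection{On the Definition of the Equivalence Class}\label{app:class}

In~\cite{sf}, equivalence is first defined as equality of sets
$\mathcal M_\I(\G)$, and then identified with equality of separations. The set
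$\mathcal M_\I(\G)$ consists of the laws generated by equations
$X_i=F_i(X_{\pa(i)},Z_i)$ that define an invertible change of variables, with
Gaussian noise correlated exactly along the bidirected edges. Taken literally, this
set cannot be recovered by any method, which is why we use separations.

To see this, replace the first equation of \eqref{eq:true} by the first equation of
\eqref{eq:conf}. The new graph $\G'$ has $1\leftrightarrow3$ in place of $3\to1$.
It generates the same $P$, and $\{1,3\}$ still separates $2$ from the context, so
$P$ is faithful to $\G'$ by Appendix~\ref{app:faith}. Either graph could thus be
the truth. The law with $X$ standard normal in both experiments lies in
$\mathcal M_\I(\G_*)$, by taking $F_i=Z_i$. It does not lie in
$\mathcal M_\I(\G')$. There the observed $X_1$ determines $Z_1$, which is
correlated with $Z_3$, and $F_3(x_1,\cdot)$ is injective. So intervening on node
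$1$ changes the law of $X_3$ given $X_1$.

\section{Details of the Counterexample}\label{app:counter}

\subsection{Checking the assumptions}\label{app:faith}

The coefficient matrices in \eqref{eq:true}--\eqref{eq:conf} have Frobenius norm
below $1$, and the noise covariances are positive definite. So all three are
models, and Assumptions~\ref{as:capacity} and~\ref{as:entropy} hold.

Let $c$ be the context node. Both edges at node $2$ in $\G_*$ are exits from $1$ or
$3$, so $c\perp2\mid\{1,3\}$. For faithfulness, it suffices to show that $P$ has no
other conditional independence between two nodes. By \eqref{eq:cycle}, the
observational and interventional laws are centered Gaussians with precision
matrices
\[
\Omega_0=\frac14\begin{pmatrix}5&-2&-2\\-2&5&-2\\-2&-2&5\end{pmatrix},\qquad
\Omega_1=\frac14\begin{pmatrix}5&-2&0\\-2&5&-2\\0&-2&4\end{pmatrix},
\]
and covariance matrices
\[
\Omega_0^{-1}=\frac47\begin{pmatrix}3&2&2\\2&3&2\\2&2&3\end{pmatrix},\qquad
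\Omega_1^{-1}=\frac1{16}\begin{pmatrix}16&8&4\\8&20&10\\4&10&21\end{pmatrix}.
\]

\paragraph{Two system nodes.} Let $T$ be empty or consist of the third system
node. The conditional covariance of the pair given $X_T$ is positive under
observation and nonnegative under intervention. The first fact gives dependence
given $(X_T,C)$. Given only $X_T=0$, the pair is a mixture of two centered
Gaussians and has positive covariance. By continuity the same holds for $X_T$ near
$0$, which gives dependence given $X_T$.

\paragraph{The context and a system node $j$.} Independence given $X_T$ would force
the law of $X_j$ given $X_T$ to be the same in both experiments. For $T=\emptyset$,
the variances differ. For $|T|=1$, the regression slope is $2/3$ under observation
and at most $5/8$ under intervention. For $|T|=2$, the conditional law determines
row $j$ of the precision matrix, and these rows differ unless $j=2$. This proves
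Assumption~\ref{as:faith}.

\subsection{Proof of Proposition~\ref{prop:counter}}

\begin{proof}
Let $\G\equiv_\I\G_*$. Then $\G^\I$ satisfies
\[
\text{(i) } c\perp2\mid\{1,3\},\qquad
\text{(ii) } c\not\perp3\mid\emptyset,\qquad
\text{(iii) } c\not\perp2\mid\{1\},\qquad
\text{(iv) } 1\not\perp2\mid\{3\}.
\]
The last three are witnessed in $\G_*^\I$ by $c\to1\to3$, by
$c\to1\leftarrow3\to2$, and by $1\to2$.

By (i) and Lemma~\ref{lem:prune}, every path from $c$ to $2$ in $\G^\I$ uses an
exit from $1$ or $3$. By (iii) and the same lemma, some such path uses no exit from
$1$. It must then use an exit from $3$, so it visits $c,1,3,2$ in order. By (ii),
node $1$ is an ancestor of $3$. The exit is therefore $3\to2$, and the middle edge
$e$ of the path is not an exit.

Since $3\to2$ is an exit, node $2$ is an ancestor of neither $3$ nor $1$. So the
directed path from $1$ to $3$ is the edge $1\to3$. If this were the only edge
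between $1$ and $3$, it would be an exit, which $e$ is not. Hence there is a second
such edge.

Any edge between $3$ and $2$ extends $c\to1$ and $e$ to a path from $c$ to $2$, so
it is an exit from $3$. By (iv), node $2$ must then be adjacent to $1$, and by (i)
the edge is $1\to2$. Thus $\G$ contains $1\to2$, $1\to3$, $3\to2$ and a fourth
edge.

The graphs of \eqref{eq:cycle} and \eqref{eq:conf} both have $\eta=0$. The first
has three edges, and the second has two directed edges. Under either count and for
every $\lambda>0$, one of them scores strictly higher than $\G$.
\end{proof}

\end{document}
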